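\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\Pnom}{\wh{\mathbb P}}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\DD}{\mathbb D}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ball}{\mathbb B_\rho^\infty}

\title{A Short Proof of the Worst-case Loss Formula for\\ Distributionally Robust Local Conditional Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust local estimation requires the largest conditional expected loss over a type-$\infty$ Wasserstein ball. Nguyen, Zhang, Blanchet, Delage and Ye expressed this quantity as an average over a greedily selected set of samples. Their proof reduces a problem over measures to a fractional linear program, and solves that program by a vertex theorem and a unimodality argument. We give a direct proof that needs none of these steps. The selection rule is a sign test for one monotone function, the average is a zero of that function, and optimality follows from one pointwise inequality. The proof covers arbitrary covariate domains, and it identifies exactly when the original statement needs a correction.
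\end{abstract}

\section{Introduction}

Suppose that a conditional mean or quantile of a response $Y$ is to be estimated near a value $x_0$ of a covariate $X$, using $N$ observations that may have been corrupted. Nguyen, Zhang, Blanchet, Delage and Ye~\cite{NZBDY} choose the estimate $\beta$ that minimizes the \textit{worst-case conditional expected loss}
\begin{equation}\label{eq:f}
f(\beta)\triangleq\sup_{\QQ\in\Ball,\ \QQ(X\in\mc N)>0}\EE_{\QQ}\big[\ell(Y,\beta)\mid X\in\mc N\big].
\end{equation}
Here $\ell$ is a loss function, $\mc N$ is a neighborhood of $x_0$, and $\Ball$ is a type-$\infty$ Wasserstein ball centered at the empirical distribution. Their main result~\cite[Theorem~2.3]{NZBDY} evaluates~\eqref{eq:f} by assigning a worst-case loss to each sample and averaging the losses that pass an explicit test.

The proof in~\cite[Appendix~B.1]{NZBDY} has two stages. The first splits $\QQ$ into $N$ measures and shows that the resulting problem is equivalent to a fractional linear program over $[0,1]^N$. The second restricts that program to binary vectors by a theorem on pseudolinear functions, sorts the losses, and proves by a computation with successive differences that their running average is unimodal.

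Both stages can be avoided by starting from the test itself. Once its denominator is cleared, the test says that a certain decreasing function is negative at the loss being tested. A zero $\lambda$ of this function therefore separates the accepted losses from the rejected ones, and $\lambda$ is also the average that the theorem predicts. It remains to bound $(\ell-\lambda)\mathbf 1_{\mc N}$ around each sample, and these bounds sum to zero.

\medskip\noindent
\textbf{Contributions.}
\begin{enumerate}[leftmargin=6mm]
\item We prove the formula of~\cite{NZBDY}, including its explicit weights, without an intermediate optimization problem, a vertex theorem, sorting or duality. We do not assume that an optimal coupling or a worst-case response exists. The complete argument is in Appendix~\ref{app:main}.
\item The original proof takes for granted that every boundary sample can be moved out of $\mc N$. This is true for a norm on $\R^n$, but on other domains it can fail, and the printed formula can fail with it. We prove the printed formula in every instance in which it is true, and we prove a corrected formula in all instances.
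\end{enumerate}

\noindent
\textbf{Related work.} The closest work is~\cite{NZBDY}, which contains the model, the formula, and the only earlier proof known to us. Our lower bound uses its way of moving samples, without splitting any mass. Later treatments of conditional problems~\cite{EM,portfolio,XL} constrain the expected transport cost, which leads to different reformulations.

Subtracting a candidate value to linearize a ratio is classical. It underlies Dinkelbach's method~\cite{Dinkelbach}, the linearization of robust Bayesian bounds by Lavine, Wasserman and Wolpert~\cite{LWW}, and Walley's generalized Bayes rule~\cite{Walley}. Threshold solutions are likewise familiar from hyperbolic $0$--$1$ programming~\cite{HPR} and from logit assortment optimization~\cite{TvR}.

Without conditioning, the worst-case expectation over a type-$\infty$ ball is known to be the mean of the pointwise worst cases; see~\cite[Section~6.12]{KSW} and~\cite[Section~5.1]{ZYG}. Lemma~\ref{lem:avg} is the easy half of this identity, and we prove it by the elementary direction of Strassen's coupling criterion~\cite{Strassen}. We claim none of these ideas as new. Our contribution is to read the test of~\cite{NZBDY} as a sign condition and to linearize directly on the sample space. No result cited in this paper is assumed in the proofs.

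\medskip\noindent
\textbf{Notations.} We write $[N]=\{1,\dots,N\}$ and $a^+=\max\{a,0\}$, and $\mathbf 1_A$ is the indicator of $A$. We set $\sup\emptyset=-\infty$ and $0\cdot(\pm\infty)=0$. All measures are Borel.

\section{Worst-case Conditional Loss over a Type-$\infty$ Wasserstein Ball}
\label{sec:main}

We work in the setting of~\cite{NZBDY}. The sets $\mc X\subseteq\R^n$ and $\mc Y\subseteq\R^m$ carry continuous metrics $\DD_{\mc X}$ and $\DD_{\mc Y}$, and their product carries the metric $\DD=\DD_{\mc X}+\DD_{\mc Y}$. The samples are $\wh\xi_i=(\wh x_i,\wh y_i)\in\mc X\times\mc Y$, and $\Pnom=N^{-1}\sum_{i\in[N]}\delta_{\wh\xi_i}$.

\begin{definition}[Ambiguity set]
For $\rho\ge0$, the ball $\Ball$ consists of the probability measures $\QQ$ on $\mc X\times\mc Y$ such that
\[
\inf\big\{\pi\text{-}\operatorname{ess\,sup}\DD\ :\ \pi\text{ is a coupling of }\QQ\text{ and }\Pnom\big\}\le\rho.
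\]
\end{definition}

Fix $x_0\in\mc X$ and $\gamma\ge0$. As in~\cite{NZBDY}, the neighborhood $\mc N=\{x\in\mc X:\DD_{\mc X}(x,x_0)\le\gamma\}$ is assumed compact. Let $\wh x_i^p$ be a point of $\mc N$ nearest to $\wh x_i$, and put $\kappa_i=\DD_{\mc X}(\wh x_i^p,\wh x_i)$. The loss is continuous in~\cite{NZBDY}; we only need $\ell(\cdot,\beta)$ to be real-valued and Borel. The relevant, inner and boundary samples are indexed by
\begin{equation}\label{eq:I}
\begin{gathered}
\mc I=\{i\in[N]:\DD_{\mc X}(x_0,\wh x_i)\le\rho+\gamma\},\\
\mc I_1=\{i\in\mc I:\DD_{\mc X}(x_0,\wh x_i)+\rho\le\gamma\},\qquad \mc I_2=\mc I\setminus\mc I_1 .
\end{gathered}
\end{equation}
The worst-case loss of sample $i\in\mc I$ is
\begin{equation}\label{eq:v}
v_i=v_i(\beta)\triangleq\sup\big\{\ell(y,\beta):y\in\mc Y,\ \DD_{\mc Y}(y,\wh y_i)\le\rho-\kappa_i\big\}.
\end{equation}
The supremum in~\eqref{eq:f} is over those $\QQ$ for which the expectation is defined. The proof will show that this is no restriction unless some $v_i$ equals $+\infty$.

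\begin{definition}[Trapped index]
An index $i\in[N]$ is \textit{trapped} if every $x\in\mc X$ with $\DD_{\mc X}(x,\wh x_i)\le\rho$ lies in $\mc N$.
\end{definition}

Every trapped index lies in $\mc I$, and by the triangle inequality every index in $\mc I_1$ is trapped. If $\mc X=\R^n$ and $\DD_{\mc X}$ comes from a norm, then no $i\in\mc I_2$ is trapped: moving $\wh x_i$ by $\rho$ along a ray from $x_0$ takes it out of $\mc N$. The proof in~\cite{NZBDY} uses this last property when it selects the points denoted there by $x_i^r$. Assertion~(i) below is thus \cite[Theorem~2.3]{NZBDY} with its tacit hypothesis written out, and assertion~(ii) dispenses with that hypothesis.

\begin{theorem}[Worst-case loss formula]\label{thm:main}
Fix $\beta$ and let $\rho\ge\min_{i\in[N]}\kappa_i$. For $i\in\mc I$, set $\alpha_i=1$ if $i\in\mc I_1$, or if $\mc I_1=\emptyset$ and $v_i=\max_{j\in\mc I_2}v_j$, or if
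\begin{equation}\label{eq:test}
v_i>\frac{\sum_{j\in\mc I_1}v_j+\sum_{j\in\mc I_2:\,v_j>v_i}v_j}{|\mc I_1|+|\{j\in\mc I_2:v_j>v_i\}|},
\end{equation}
and set $\alpha_i=0$ otherwise.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item If no index in $\mc I_2$ is trapped, then
\begin{equation}\label{eq:formula}
f(\beta)=\Big(\sum_{i\in\mc I}\alpha_i\Big)^{-1}\sum_{i\in\mc I}\alpha_iv_i .
\end{equation}
\item In all cases, \eqref{eq:formula} holds if the trapped indices of $\mc I_2$ are transferred to $\mc I_1$ before $\alpha$ is computed.
\end{enumerate}
\end{theorem}

The denominator in~\eqref{eq:test} vanishes only for indices that the preceding clause has already selected. For definiteness, we say that the test fails for them. The proof is built on the function
\begin{equation}\label{eq:g}
g(t)\triangleq\sum_{j\in\mc I_1}(v_j-t)+\sum_{j\in\mc I_2}(v_j-t)^+,\qquad t\in\R.
\end{equation}
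This is the total excess of loss over the level $t$ that an adversary can collect, given that inner samples must be counted while boundary samples may be discarded. The test~\eqref{eq:test} is the inequality $g(v_i)<0$, and $f(\beta)$, when finite, is the smallest zero of $g$. This description has the following consequence.

\begin{corollary}[Epigraph of $f$]\label{cor:epi}
In either case of Theorem~\ref{thm:main}, and for every $t\in\R$, we have $f(\beta)\le t$ if and only if $g(t)\le0$.
\end{corollary}

Introducing one auxiliary variable for each term of~\eqref{eq:g} gives the representation behind the conic programs of~\cite[Proposition~2.5]{NZBDY}. It is obtained there by a Charnes--Cooper transformation and linear programming duality, which are now unnecessary as well.

\section{Range of Validity of the Uncorrected Formula}
\label{sec:range}

In this section the index sets are always those of~\eqref{eq:I}. We first show that trapped indices cannot be ignored.

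\begin{example}[Failure on a half-line]
Let $\mc X=[0,\infty)$ and $\mc Y=\R$, both with the usual distance. Take $x_0=1$, $\gamma=\rho=2$, $\ell(y,\beta)=(y-\beta)^2$, $\beta=0$, and the samples $\wh\xi_1=(0,0)$ and $\wh\xi_2=(1,2)$. Then $\mc N=[0,3]$, $\mc I_1=\{2\}$, $\mc I_2=\{1\}$, $v_1=4$ and $v_2=16$. The uncorrected formula discards the first sample and returns $16$. However, the first covariate can only move within $[0,2]\subset\mc N$, so Theorem~\ref{thm:main}(ii) gives $f(0)=(4+16)/2=10$.
\end{example}

The next result shows that every failure is of this kind. It therefore settles each instance of the statement printed in~\cite{NZBDY}.

\begin{proposition}[Exactness criterion]\label{prop:exact}
Let $\rho\ge\min_{i\in[N]}\kappa_i$, and let $\lambda$ be the right-hand side of~\eqref{eq:formula}. Then $f(\beta)\le\lambda$. Equality holds if and only if $\lambda=+\infty$ or every trapped $i\in\mc I_2$ satisfies $v_i\ge\lambda$.
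\end{proposition}

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:main}}
\label{app:main}

Let $B_i$ be the closed $\DD$-ball of radius $\rho$ around $\wh\xi_i$. The upper bound on $f$ uses just one property of the ambiguity set.

\begin{lemma}[Averaging bound]\label{lem:avg}
If a Borel function $h$ satisfies $h\le c_i\in\R$ on $B_i$ for each $i\in[N]$, then $\EE_\QQ[h]\le N^{-1}\sum_{i\in[N]}c_i$ for every $\QQ\in\Ball$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Fix $t\in\R$, and let $A_r$ be the union of the closed balls of radius $r$ around the samples with $c_i\le t$. For $r>\rho$, some coupling of $\QQ$ and $\Pnom$ moves no mass farther than $r$, so $\QQ(A_r)\ge|\{i:c_i\le t\}|/N$. As $r\downarrow\rho$, the finite unions $A_r$ decrease to $A_\rho\subseteq\{h\le t\}$. Hence $\QQ(h\le t)\ge|\{i:c_i\le t\}|/N$ for all $t$. Thus $h$ is stochastically dominated by a uniform draw from $c_1,\dots,c_N$, and the claim follows.
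\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both assertions $\mc I_1$ is the set of trapped indices, and we use nothing else about it. We have $v_i>-\infty$ whenever $\kappa_i\le\rho$, hence for all $i\in\mc I_1$ and for at least one $i\in\mc I$. Put $S=\{i\in\mc I:\alpha_i=1\}$, and suppose first that no $v_i$ equals $+\infty$.

\smallskip\noindent
\textit{Step 1: the threshold.} An index with $v_i=-\infty$ fails~\eqref{eq:test}. For every other index, clearing the denominator turns~\eqref{eq:test} into $g(v_i)<0$. If $\mc I_1\ne\emptyset$, then $g$ decreases strictly and continuously from $+\infty$ to $-\infty$. It has a unique zero $\lambda$, and $S=\mc I_1\cup\{i\in\mc I_2:v_i>\lambda\}$. If $\mc I_1=\emptyset$, then $g\ge0$, its smallest zero is $\lambda=\max_iv_i$, and $S=\{i:v_i=\lambda\}$. Either way $S\neq\emptyset$, and
\begin{equation}\label{eq:key}
v_i\ge\lambda\ \text{ on }S\setminus\mc I_1,\qquad v_i\le\lambda\ \text{ on }\mc I\setminus S,\qquad\text{so that}\qquad\sum_{i\in S}(v_i-\lambda)=g(\lambda)=0.
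\end{equation}
The last identity says that the right-hand side of~\eqref{eq:formula} equals $\lambda$.

\smallskip\noindent
\textit{Step 2: $f(\beta)\le\lambda$.} Let $h(x,y)=(\ell(y,\beta)-\lambda)\mathbf 1_{\mc N}(x)$. Put $c_i=v_i-\lambda$ for $i\in S$, and $c_i=0$ for $i\in[N]\setminus S$. Take $(x,y)\in B_i$ and apply~\eqref{eq:key}.
\begin{itemize}[leftmargin=6mm]
\item If $x\in\mc N$, then $i\in\mc I$ and $\DD_{\mc Y}(y,\wh y_i)\le\rho-\kappa_i$, so $h(x,y)\le v_i-\lambda\le c_i$.
\item If $x\notin\mc N$, then $i\notin\mc I_1$, so $h(x,y)=0\le c_i$.
\end{itemize}
The $c_i$ sum to zero, so Lemma~\ref{lem:avg} gives $\EE_\QQ[h]\le0$ for all $\QQ\in\Ball$. Dividing by $\QQ(X\in\mc N)>0$ yields $\EE_\QQ[\ell(Y,\beta)\mid X\in\mc N]\le\lambda$.

\smallskip\noindent
\textit{Step 3: $f(\beta)\ge\lambda$.} Move each sample $i\in S$ to $(\wh x_i^p,y_i)$, where $y_i$ is any feasible point of~\eqref{eq:v}. No other index is trapped, so each remaining sample can be placed outside $\mc N\times\mc Y$ by a move of length at most $\rho$. The empirical distribution of the moved samples lies in $\Ball$, and its conditional expected loss is $|S|^{-1}\sum_{i\in S}\ell(y_i,\beta)$. The supremum of this average over the $y_i$ is $\lambda$.

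\smallskip
Finally, suppose that some $v_k=+\infty$. Moving sample $k$ alone to $(\wh x_k^p,y_k)$, with $\ell(y_k,\beta)$ arbitrarily large, shows that $f(\beta)=+\infty$. Either $\mc I_1$ contains an index of value $+\infty$, or the rule selects $k$. It never selects an index of value $-\infty$, so the right-hand side of~\eqref{eq:formula} is $+\infty$ too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:epi}]
If some $v_i=+\infty$, both inequalities fail. Otherwise $g$ is nonincreasing, and we have just shown that $f(\beta)$ is its smallest zero.
\end{proof}

\subsection{Proofs of Section~\ref{sec:range}}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Apart from Step~3, the proof of Theorem~\ref{thm:main} only needs every index in $\mc I_1$ to be trapped, which is true for~\eqref{eq:I}. Hence $f(\beta)\le\lambda$, with equality if $\lambda=+\infty$. Assume now that $\lambda$ is finite.

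Suppose that a trapped $k\in\mc I_2$ has $v_k<\lambda$. Then $v_k$ is finite, $k\notin S$, and only the first case of Step~2 occurs on $B_k$. We may therefore lower $c_k$ from $0$ to $v_k-\lambda$, which gives $\EE_\QQ[h]\le-(\lambda-v_k)/N$. Since $\QQ(X\in\mc N)\le1$, it follows that $f(\beta)\le\lambda-(\lambda-v_k)/N<\lambda$.

If there is no such $k$, then by~\eqref{eq:key} every trapped index outside $S$ has value exactly $\lambda$. Adding these indices to $S$ leaves the average unchanged, and Step~3 applies to the enlarged set.
\end{proof}

\end{document}
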